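\documentclass[aps,pre,reprint,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Dmin}{D_{\mathrm{KL}}^{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{One Regression Yields the Quartic Detectability Law for Hidden Persistent Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A weak hidden force changes the spectrum of an observed mode at second order in the coupling $\lambda$, but a refitted one-pole model accounts for much of that change. For an AR$(1)$ mode with pole $a$ and a hidden AR$(1)$ driver with pole $b$, Bi, Zhang, and Calhoun showed that the locally minimized Whittle/Kullback--Leibler divergence is $C\lambda^4+O(\lambda^6)$, with an explicit $C$ that vanishes exactly when $a=b$ or $b=0$. We give a short elementary proof. The best one-pole fit is obtained by regressing the hidden force on the observed state. The two moments in this regression are read off from the equations of motion, and expanding a logarithm then gives $C$. The argument needs no tangent basis, implicit-function theorem, or contour integral, and it shows that the minimizer is unique and global at every coupling. As by-products, we obtain $C$ for any driver with summable correlations and show that the onset at $a=b\neq0$ is of order $\lambda^8$.
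\end{abstract}
\maketitle

\section{Introduction}

A slowly varying signal may owe its persistence to its own relaxation or to a force that is not measured. Separating the two is an old concern in stochastic climate modeling \cite{Hasselmann1976,FrankignoulHasselmann1977}, and unobserved slow variables raise related difficulties in nonequilibrium experiments \cite{MehlEtAl2012}. A natural measure of the evidence for such a force is the Whittle divergence \cite{Whittle1953} that remains after the observed spectrum has been fitted by a model with a single pole.

Bi, Zhang, and Calhoun \cite{BZC2026} computed this quantity at weak coupling for an AR$(1)$ mode driven by a hidden AR$(1)$ process. Their main theorem says that it is of fourth order in the coupling, with a coefficient that vanishes when the two timescales agree, a regime they call \emph{spectrally dark}. Their proof expands the divergence jointly in the coupling and the two fit parameters. It constructs a tangent basis for the one-pole family, computes its Gram matrix, obtains a local minimizer from the implicit-function theorem, and projects the perturbation onto the basis with the help of a contour integral. A sequel carries the same tangent-space picture to two observed channels \cite{BC2026}. We know of no proof by another route.

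This local analysis can be avoided, because the fit can be solved exactly before anything is expanded. It is classical in speech processing that minimizing this divergence over all-pole spectra is the same as least-squares linear prediction \cite{ItakuraSaito1970,Makhoul1975,GrayEtAl1980}. With one pole, that means finding the vertex of a parabola.

Here we apply this fact to the driven model, keeping the hidden force as a random variable in the calculation. The parabola then describes the regression of the force on the observed state, and its coefficients follow from two linear equations. This proves the theorem of Ref.~\cite{BZC2026} in full, including the closed form of the coefficient. It also identifies the local minimizer with the global one, which was checked there only numerically. The whole proof is Appendix~\ref{app:proof}.

\section{Solvable Model and Regression Mechanism}
\label{sec:model}

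The model of Ref.~\cite{BZC2026} is the stationary solution of
\begin{equation}
X_{t+1}=aX_t+\lambda F_t+\epsilon_t,
\qquad
F_{t+1}=bF_t+\eta_t,
\label{eq:model}
\end{equation}
where $|a|,|b|<1$ and $\epsilon,\eta$ are independent centered Gaussian white noises with variances $\sigma_\epsilon^2,\sigma_\eta^2>0$. The pair $(X_t,F_t)$ depends only on noises before time $t$, so it is independent of $(\epsilon_t,\eta_t)$. Write
\begin{equation*}
\avg{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega,
\qquad
P_c(\omega)=|1-ce^{i\omega}|^2 .
\end{equation*}
The spectrum of a stationary sequence $Y$ is the Fourier series of its autocovariances. Its average is the variance of $Y$, and passing from $Y_t$ to $Y_{t+1}-cY_t$ multiplies it by $P_c$. The observed sequence $X$ therefore has spectrum
\begin{equation}
S=\frac{1}{P_a}\left(\sigma_\epsilon^2+\frac{\lambda^2\sigma_\eta^2}{P_b}\right).
\label{eq:spectrum}
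\end{equation}
It is compared with the one-pole spectra $s/P_c$, where $|c|<1$ and $s>0$, through the Whittle objective
\begin{equation}
\DKL(S\,\|\,s/P_c)
=\frac12\avg{\frac{P_cS}{s}-\log\frac{P_cS}{s}-1}.
\label{eq:DKL}
\end{equation}
A convenient small parameter is the variance of the force $\lambda F_t$ relative to that of the noise,
\begin{equation}
\tau=\frac{\lambda^2\sigma_\eta^2}{\sigma_\epsilon^2(1-b^2)}.
\label{eq:tau}
\end{equation}

Since $\log P_c$ has mean zero, the trial pole enters Eq.~\eqref{eq:DKL} only through $\avg{P_cS}$. This is the variance of
\begin{equation*}
X_{t+1}-cX_t=\epsilon_t+\bigl[\lambda F_t-(c-a)X_t\bigr].
\end{equation*}
No choice of $c$ affects the fresh noise $\epsilon_t$. The best pole shift $c-a$ is thus the regression coefficient of $\lambda F_t$ on $X_t$, whatever the size of $\lambda$.

\section{Quartic Detectability Law}

\begin{theorem}
\label{thm:main}
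Fix $|a|,|b|<1$ and $\sigma_\epsilon,\sigma_\eta>0$. For every real $\lambda$, the objective \eqref{eq:DKL} has exactly one critical point $(c^*,s^*)$ in $(-1,1)\times(0,\infty)$, and this point is its global minimizer. It is a rational function of $\lambda^2$ and equals $(a,\sigma_\epsilon^2)$ at $\lambda=0$. As $\lambda\to0$, the minimum value is
\begin{equation}
\Dmin(\lambda)=C\lambda^4+O(\lambda^6),
\label{eq:law}
\end{equation}
where
\begin{equation}
C=\frac{\sigma_\eta^4}{2\sigma_\epsilon^4}\,
\frac{b^2(a-b)^2}{(1-b^2)^3(1-ab)^2}.
\label{eq:C}
\end{equation}
In particular $C\ge0$, with equality exactly when $a=b$ or $b=0$.
\end{theorem}

Every local minimizer is a critical point, so $(c^*,s^*)$ is the unique local branch of Ref.~\cite{BZC2026}. Theorem~\ref{thm:main} therefore contains Theorem~1 of that paper together with its formula for $C$.

The proof displays the coefficient as a difference,
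\begin{equation*}
2\Dmin=\tau^2\left[\frac{b^2}{1-b^2}-\frac{(1-a^2)b^2}{(1-ab)^2}\right]+O(\tau^3).
\end{equation*}
The first term is the sum of the squared autocorrelations of the force at positive lags. It is the misfit that would remain if only the variance $s$ were refitted. The second term is what the regression removes. For a persistent driver, the two are equal only at coalescence.

\section{Extent and Depth of the Dark Regime}
\label{sec:extensions}

Two further results follow from the same calculation. They are proved in Appendix~\ref{app:extensions} and play no part in the proof of Theorem~\ref{thm:main}.

\subsection{General hidden driver}

\begin{proposition}
\label{prop:general}
In the equation for $X$, let $F$ be any centered stationary Gaussian sequence independent of $\epsilon$, with variance $\sigma_F^2>0$ and autocorrelations $r_k$ satisfying $\sum_k|r_k|<\infty$. The Whittle minimizer is again unique, and Eq.~\eqref{eq:law} holds with
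\begin{equation}
C=\frac{\sigma_F^4}{2\sigma_\epsilon^4}
\Biggl[\sum_{k\ge1}r_k^2-(1-a^2)\Bigl(\sum_{k\ge1}a^{k-1}r_k\Bigr)^2\Biggr].
\label{eq:C-general}
\end{equation}
This vanishes if and only if $r_{k+1}=ar_k$ for all $k\ge1$. In particular, $C>0$ for every stable AR$(2)$ driver $F_{t+1}=b_1F_t+b_2F_{t-1}+\eta_t$ with $b_2\ne0$.
\end{proposition}

The AR$(2)$ conclusion is due to Ref.~\cite{BZC2026}, where it is argued by counting degrees of freedom.

\subsection{Exact coalescence}

Reference~\cite{BZC2026} leaves the first nonzero term at $a=b$ undetermined. With the minimizer known exactly, it can be computed.

\begin{proposition}
\label{prop:octic}
In the model \eqref{eq:model} with $a=b\neq0$, one has $\Dmin(\lambda)>0$ for all $\lambda\ne0$, and
\begin{equation}
\Dmin(\lambda)=\frac{\sigma_\eta^8}{2\sigma_\epsilon^8}\,
\frac{b^4}{(1-b^2)^7}\,\lambda^8+O(\lambda^{10}).
\label{eq:octic}
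\end{equation}
\end{proposition}

\section{Discussion}

A one-pole fit attributes to the observed mode whatever part of the hidden force can be predicted from the present state. This is the exact counterpart of the tangent absorption described in Ref.~\cite{BZC2026}. The quartic term disappears when the correlations of the force at positive lags decay at the mode's own rate. Even then a persistent AR$(1)$ driver leaves a trace, at eighth order in the coupling.

The simplification relies on the reciprocal of a one-pole spectrum being quadratic in the pole. Null families with moving-average factors lack the corresponding property, and the tangent-space method remains the natural tool for them. All statements here concern population spectra; we make no claim about the power of finite-sample tests.

\clearpage
\onecolumngrid
\appendix

\section*{Appendix Contents}

\begin{itemize}
\item Appendix A: Overview and Relation to Earlier Work
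\item Appendix B: Proof of the Quartic Law
\item Appendix C: General Drivers and Exact Coalescence
\end{itemize}

\section{Overview and Relation to Earlier Work}

The model, the quartic law, and the coefficient \eqref{eq:C} are due to Bi, Zhang, and Calhoun \cite{BZC2026}. The reduction of an all-pole Whittle fit to least squares, with the global uniqueness it brings, is classical \cite{ItakuraSaito1970,Makhoul1975,GrayEtAl1980}; the one-pole case is derived below. Our contribution is to use this reduction, written as a regression of the hidden force, in place of the local analysis in Appendices~C--E of Ref.~\cite{BZC2026}. The two proofs share the identity $\avg{\log P_c}=0$ and the mean and mean square of the driver's spectrum.

The extensions also have classical antecedents. The bracket in Eq.~\eqref{eq:C-general} is the squared length of $(r_k)_{k\geq1}$ after its component along $(a^{k-1})_{k\geq1}$ is removed. The same projection appears in the analysis of residual autocorrelations by Box and Pierce \cite{BoxPierce1970}. The factorization used for Proposition~\ref{prop:octic} is the familiar representation of an AR$(1)$ process plus white noise as an ARMA$(1,1)$ process \cite{GrangerMorris1976}. None of these results is assumed in the proofs.

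\section{Proof of the Quartic Law}
\label{app:proof}

We prove Theorem~\ref{thm:main}. Dividing $X$ and $\epsilon$ by $\sigma_\epsilon$, and $s$ by $\sigma_\epsilon^2$, leaves the objective unchanged. In these units
\begin{equation*}
X_{t+1}=aX_t+G_t+\epsilon_t,\qquad \E\epsilon_t^2=1,
\end{equation*}
where the force $G_t=\lambda F_t/\sigma_\epsilon$ has autocovariances $\tau b^{|k|}$. Put $m=\E[G_tX_t]$ and $v=\E X_t^2>0$.

\subsection{The minimizer}

For $|c|<1$, the series $\log P_c=-2\sum_{k\ge1}c^k\cos(k\omega)/k$ has mean zero. Hence $\avg{\log(P_cS)}=\avg{\log(P_aS)}$, and Eq.~\eqref{eq:DKL} reads
\begin{equation}
2\DKL(S\,\|\,s/P_c)=\frac{Q(c)}{s}+\log s-1-\avg{\log(P_aS)},
\label{eq:objective}
\end{equation}
where $Q(c)=\avg{P_cS}=\E(X_{t+1}-cX_t)^2$. Since $\epsilon_t$ is independent of $(X_t,G_t)$, for every real $c$ we have
\begin{equation}
Q(c)=1+\E\bigl[G_t-(c-a)X_t\bigr]^2=1+\tau-2m(c-a)+v(c-a)^2 .
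\label{eq:Q}
\end{equation}
The critical-point equations for \eqref{eq:objective} are $Q'(c)=0$ and $s=Q(c)$. Their only solution is
\begin{equation}
c^*=a+\frac mv,\qquad s^*=1+\tau-\frac{m^2}{v}.
\label{eq:minimizer}
\end{equation}
It is admissible: $\E[X_{t+1}X_t]=av+m=c^*v$ gives $v(1-c^{*2})=Q(c^*)\ge1$, so $|c^*|<1$ and $s^*>0$. It is the global minimizer, because $Q(c)\geq s^*$ and $s^*/s+\log s$ is least at $s=s^*$. Thus
\begin{equation}
2\Dmin=\log s^*-\avg{\log(P_aS)}.
\label{eq:minimum}
\end{equation}

\subsection{The two moments}

By stationarity, $m=\E[G_{t+1}X_{t+1}]=b(am+\tau)$ and $v=\E X_{t+1}^2=a^2v+2am+\tau+1$. Therefore
\begin{equation}
m=\frac{b\tau}{1-ab},\qquad v=\frac{1+\tau+2am}{1-a^2}.
\label{eq:moments}
\end{equation}
In particular, $(c^*,s^*)$ is rational in $\tau$ and equals $(a,1)$ at $\tau=0$.

\subsection{The expansion}

The function $P_aS$ is the spectrum of $G+\epsilon$, so
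\begin{equation*}
P_aS=1+\tau+\tau g,\qquad g(\omega)=2\sum_{k\ge1}b^k\cos k\omega .
\end{equation*}
Here $g$ is bounded, $\avg{g}=0$, and $\avg{g^2}=2\sum_{k\ge1}b^{2k}$. Subtract $\log(1+\tau)$ from both logarithms in Eq.~\eqref{eq:minimum} and use $\log(1+x)=x-x^2/2+O(x^3)$. Since $m=O(\tau)$ and $1/v=1-a^2+O(\tau)$,
\begin{align}
2\Dmin
&=\log\left(1-\frac{m^2}{(1+\tau)v}\right)-\avg{\log\left(1+\frac{\tau g}{1+\tau}\right)}
\nonumber\\
&=-(1-a^2)m^2+\frac{\tau^2}{2}\avg{g^2}+O(\tau^3)
\label{eq:expansion}\\
&=\tau^2b^2\left[\frac1{1-b^2}-\frac{1-a^2}{(1-ab)^2}\right]+O(\tau^3)
=\frac{\tau^2b^2(a-b)^2}{(1-b^2)(1-ab)^2}+O(\tau^3).
\nonumber
\end{align}
The last step is $(1-ab)^2-(1-a^2)(1-b^2)=(a-b)^2$. Substituting Eq.~\eqref{eq:tau} gives Eqs.~\eqref{eq:law} and \eqref{eq:C}, and the sign and zeros of $C$ can be read off. \qed

\section{General Drivers and Exact Coalescence}
\label{app:extensions}

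We keep the units and notation of Appendix~\ref{app:proof}.

\subsection{Proof of Proposition~\ref{prop:general}}

Now $\tau=\lambda^2\sigma_F^2/\sigma_\epsilon^2$. The AR$(1)$ form of the driver was used only to evaluate $m$ and $g$. In general, $X_t=\sum_{k\ge1}a^{k-1}(G_{t-k}+\epsilon_{t-k})$, and
\begin{equation*}
m=\tau\sum_{k\ge1}a^{k-1}r_k,\qquad g(\omega)=2\sum_{k\ge1}r_k\cos k\omega .
\end{equation*}
Again $m=O(\tau)$, and $g$ is bounded with mean zero. So Eqs.~\eqref{eq:minimizer} and \eqref{eq:expansion} remain valid, and $\avg{g^2}=2\sum_{k\ge1}r_k^2$ yields Eq.~\eqref{eq:C-general}. Because $\sum_{k\ge1}a^{2(k-1)}=1/(1-a^2)$, the Cauchy--Schwarz inequality gives $C\ge0$, with equality exactly when $(r_k)_{k\ge1}$ is a multiple of $(a^{k-1})_{k\ge1}$.

For an AR$(2)$ driver, $r_k=b_1r_{k-1}+b_2r_{k-2}$ for $k\ge1$, where $r_0=1$ and $r_{-1}=r_1$. The differences $d_k=r_k-ar_{k-1}$ obey the same recursion for $k\ge2$. If $C=0$, then $d_2=d_3=0$. As $b_2\ne0$, running the recursion backward gives $d_1=d_0=0$. This contradicts $d_0=1-ar_1>0$. \qed

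\subsection{Proof of Proposition~\ref{prop:octic}}

Consider the quadratic
\begin{equation*}
q(z)=z^2-\bigl[1+b^2+(1-b^2)\tau\bigr]z+b^2 .
\end{equation*}
Since $q(1)\le0$, its larger root $\kappa$ is at least $1$, and its other root is $b^2/\kappa$. The formula for the sum of the roots gives $P_b+(1-b^2)\tau=\kappa P_{b/\kappa}$. Thus $P_aS=\kappa P_{b/\kappa}/P_b$, and Eq.~\eqref{eq:minimum} becomes $2\Dmin=\log(s^*/\kappa)$.

Put $x=1+\tau-\kappa$ and $y=1+\tau-b^2/\kappa$. Then
\begin{equation*}
xy=q(1+\tau)=b^2\tau^2,\qquad x+y=1-b^2+(1+b^2)\tau,\qquad y>0 .
\end{equation*}
For $a=b$, Eq.~\eqref{eq:moments} gives $m^2/v=xy/(x+y)$. Hence
\begin{equation*}
s^*-\kappa=x-\frac{xy}{x+y}=\frac{x^2}{x+y}=\frac{b^4\tau^4}{y^2(x+y)},
\end{equation*}
which is positive when $b\tau\ne0$. At $\tau=0$ the roots of $q$ are the distinct numbers $1$ and $b^2$, so $\kappa=1+O(\tau)$ and $y=1-b^2+O(\tau)$. It follows that
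\begin{equation*}
2\Dmin=\frac{b^4\tau^4}{(1-b^2)^3}+O(\tau^5),
\end{equation*}
and Eq.~\eqref{eq:tau} turns this into Eq.~\eqref{eq:octic}. \qed

\end{document}
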